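# Restricted Isometry Matrices with $\widetilde O(k^{3/2})$ Rows on Which Partial Gradient Thresholding Takes $\mathrm{poly}(k,\log n)$ Time per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial gradient optimal thresholding solves $k$-sparse least squares problems using only $O(k)$ entries of the gradient, but it computes all $n$ entries in order to select them. Its guarantees rest on the restricted isometry property (RIP). To our knowledge, earlier schemes that combine the RIP with uniform, noise-robust recovery in time $\mathrm{poly}(k,\log n)$ use at least of order $k^2$ measurements. We construct a random matrix with $O(k^{3/2}\log^{12}n)$ rows for this purpose. With probability at least $0.98$ it has the RIP, and a screened partial gradient method converges on it, for all data, to within a constant multiple of the noise level. An iteration takes $k^3\,\mathrm{polylog}(n)$ arithmetic operations. The method discards whole groups of columns by computing operator norms of small matrices. For every RIP matrix, we prove that fixed safe tests of this kind need order $k^{3/2}$ rows to discard large groups at a constant noise level, and that tests based on Euclidean norms need order $k^2$. For arbitrary decoders we prove a barrier at $k^{3/2}$ in terms of low-degree polynomials, which is not an unconditional bound on running time.

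**Keywords:** Sparse optimization · Partial gradient · Optimal $k$-thresholding · Restricted isometry property · Sublinear time · Safe screening

## 1 Introduction

The sparsity-constrained problem
$$\min_{x\in\mathbb R^n}\left\{\tfrac12\|y-Ax\|_2^2:\ \|x\|_0\le k\right\},\qquad A\in\mathbb R^{m\times n},\tag{1}$$
is the basic model of compressed sensing. If $A$ nearly preserves the lengths of sparse vectors, that is, if it has the RIP, the solution can be approximated by convex optimization [6], greedy pursuit [22], hard thresholding [2] or optimal $k$-thresholding [28].

Meng, Zhao and Kočvara [21] combined optimal $k$-thresholding with the partial gradient step
$$u^p=x^p+\mathcal H_q\big(A^T(y-Ax^p)\big),\tag{2}$$
where $\mathcal H_q$ keeps the $q$ entries of largest magnitude. They proved RIP error bounds for $q\ge2k$, in particular for their partial gradient relaxed optimal thresholding pursuit (PGROTP). Once (2) is available, the rest of an iteration involves only $k+q$ columns. Forming (2), however, requires all $n$ columns. We ask whether this cost can be removed while keeping the RIP.

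The RIP is more than a device of the analysis here. Suppose that a decoder, given $y=Ax+\nu$, always has relative error bounded by the noise-to-signal ratio:
$$\frac{\|\hat x-x\|_2}{\|x\|_2}\le\tau\,\frac{\|\nu\|_2}{\|Ax\|_2}\qquad\text{for all nonzero $k$-sparse }x.\tag{3}$$
Take $\lfloor k/2\rfloor$-sparse unit vectors $x$ and $v\ne-x$. On input $A(x+v)$ the decoder must return $x+v$. Reading $Av$ as noise then gives $\|Ax\|_2\le\tau\|Av\|_2$. So (3) forces a multiple of $A$ to have the RIP of order $\lfloor k/2\rfloor$.

Earlier methods that avoid reading all columns are of three kinds.

- **Nearest neighbor search.** Jain, Tewari and Dhillon [17] find large gradient entries for general RIP matrices by locality-sensitive hashing. The exponent of $n$ in their running time tends to one as $k$ grows.
- **Hashing sketches.** HHS pursuit [11] has a uniform $\ell_2/\ell_1$ guarantee with $k\,\mathrm{polylog}(n)$ rows and time $k^2\,\mathrm{polylog}(n)$. Uniform $\ell_1/\ell_1$ guarantees are given in [10, 26]. These schemes use fewer rows than ours, but they do not provide the RIP. Columns that share a bucket add up coherently, and very sparse matrices cannot have the RIP [23]. Appending such a sketch with a tiny weight to a Gaussian matrix restores the RIP, but divides the noise bound by that weight.
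- **Incoherent and algebraic matrices.** These give uniform guarantees with at least of order $k^2$ rows [16], or guarantees for most signals with fewer rows [4].

We obtain the following results.

1. There are RIP matrices with $O(k^{3/2}\log^{12}n)$ rows on which a screened form of PGROTP takes $k^3\,\mathrm{polylog}(n)$ operations per iteration, with inexact subproblem solutions. For every $y$ and every $k$-sparse $x^*$, its iterates satisfy
$$\|x^p-x^*\|_2\le4^{-p}\|x^*\|_2+31\|y-Ax^*\|_2$$
(Theorems 1 and 2). The cost is sublinear in $n$ when $k\le n^{1/3-\gamma}$ for a fixed $\gamma>0$.
2. On any RIP matrix and at a constant noise level, a fixed safe test for a large group of columns needs order $k^2$ rows if it is built from Euclidean norms. It needs order $k^{3/2}$ rows if it is built from an operator norm (Theorem 3).
3. When $\log n=o(\sqrt k)$ and $k=o(n)$, any robust decoder for an RIP matrix with $o(k^{3/2})$ rows solves a Gaussian detection problem on which polynomials of degree up to $\log(n/k)/\log k$ fail (Theorem 4).

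The exponent $3/2$ arises as follows. Any $k$ columns in one group must be nearly orthonormal, so a group spans at least $k$ dimensions. Detecting $k$ active groups by their Euclidean energy then costs about $k^2$ rows. We represent the columns of a group by *rank-one* matrices of size about $\sqrt k\times\sqrt k$. They still span $k$ dimensions, but a rank-one matrix has only about $\sqrt k$ degrees of freedom. An operator norm test therefore needs only about $k\sqrt k$ rows.

Section 2 describes the matrix and the algorithms. Section 3 proves the error bound and the running time. Section 4 contains the lower bounds, and Section 5 concludes.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and $L=\lceil\log_2n\rceil$, and assume $n\ge4$ and $1\le k\le n$. The vector $x_\Omega$ agrees with $x$ on $\Omega$ and vanishes elsewhere. The set $\mathcal L_k(x)$ indexes $k$ entries of largest magnitude, and $\mathcal H_k(x)=x_{\mathcal L_k(x)}$. The symbol $\otimes$ denotes the entrywise product, and $\mathbf e$ is the all-ones vector.

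For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The notation $\widetilde O$ hides a fixed power of $\log n$. Constants in $O$ and $\widetilde O$ may depend on the parameter $\delta$ below. Time is counted in real arithmetic operations, comparisons and bit operations.

## 2 Algorithms

Fix $\delta\in(0,1/100]$ and put $s=\lceil8k/\delta^2\rceil$. The matrix has three ingredients.

**Signatures.** Let $b$ be the least power of two with $b\ge C_0\delta^{-1}\sqrt s\,L(1+\ln s)$, where $C_0$ is a large absolute constant. Each $i\in[n]$ receives a rank-one matrix
$$\Psi_i=\xi_i\zeta_i^T,\qquad \xi_i,\zeta_i\in\{\pm b^{-1/2}\}^b.$$
The pairs $(\xi_i,\zeta_i)$ are uniform and $s$-wise independent. To generate them, draw $2b$ independent polynomials of degree less than $s$ over $\mathbb F_{2^L}$, evaluate them at $i$, and keep one bit of each value.

**Labels.** We use the Parvaresh–Vardy code [25]. Let $j$ be the least integer with $2^j\ge4L\log_2(8s)$. Put $W=8^j$ and $\theta=4^j$, and let $t$ be the least integer with $\theta^t>4s$.

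Let $\mathbb F$ be the field with $W$ elements, and let $E\in\mathbb F[X]$ be irreducible of degree $L$. Let $P_i$ be the polynomial whose coefficients are the $L$ binary digits of $i-1$, and put $P_{i,l}=P_i^{\theta^l}\bmod E$. For $\omega\in\mathbb F$, the label of $i$ is
$$\pi_\omega(i)=\big(P_{i,0}(\omega),\dots,P_{i,t-1}(\omega)\big)\in\mathbb F^t.$$
There are $N=W^t$ possible labels. Since $t\le\log_2(8s)$, we have
$$t\theta L\le W/4,\qquad W=O(L^6),\qquad\theta^t\le4s\theta,\qquad N=(\theta^t)^{3/2}=\widetilde O(k^{3/2}).\tag{4}$$

**Compression.** Identify $\mathbb R^D$, where $D=Nb^2$, with the space of tuples $Z=(Z_c)_{c\in\mathbb F^t}$ of $b\times b$ matrices. Let $G\in\mathbb R^{\mu\times D}$ consist of $\mu$ random rows of the Walsh–Hadamard matrix, with independent random column signs and entries $\pm\mu^{-1/2}$. Here
$$\mu=\lceil C_\delta\,s(b+\log N)\log^4D\rceil=O(k^{3/2}L^6),$$
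where $C_\delta$ is a large constant depending on $\delta$.

Define $\Phi_\omega:\mathbb R^n\to\mathbb R^D$ and the measurement matrix by
$$(\Phi_\omega x)_c=\sum_{i:\,\pi_\omega(i)=c}x_i\Psi_i,\qquad A_\omega=G\Phi_\omega,\qquad A=W^{-1/2}(A_\omega)_{\omega\in\mathbb F},\tag{5}$$
with the blocks stacked vertically. Then $A$ has $m=W\mu=O(k^{3/2}\log^{12}n)$ rows and is described by $\widetilde O(k^{5/2})$ bits. We split vectors in $\mathbb R^m$ in the same way, as $r=W^{-1/2}(r_\omega)_\omega$. Thus $\|r\|_2^2$ is the average of the numbers $\|r_\omega\|_2^2$.

The screening step rests on the following inequality. If $R^\omega=G^Tr_\omega$, then
$$|(A_\omega^Tr_\omega)_i|=\big|\xi_i^TR^\omega_{\pi_\omega(i)}\zeta_i\big|\le\big\|R^\omega_{\pi_\omega(i)}\big\|.\tag{6}$$
So one operator norm bounds the block gradient at all columns with a given label.

> **Algorithm 1: Operator norm screening**
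>
> - Input: a vector $r\in\mathbb R^m$.
> - For each $\omega\in\mathbb F$, compute $R^\omega=G^Tr_\omega$ and
> $$U_\omega=\big\{c\in\mathbb F^t:\ \|R^\omega_c\|>2\|r_\omega\|_2/\sqrt s\big\}.$$
> - Output: the set $\Lambda(r)$ of all $i$ such that $\pi_\omega(i)\in U_\omega$ for at least $W/2$ values of $\omega$.

The set $\Lambda(r)$ is computed as in Lemma 5 below, without enumerating $[n]$. The next algorithm evaluates the gradient only on this set.

> **Algorithm 2: Screened PGROTP (SPGROTP)**
>
> - Input: the matrix (5), a vector $y$, an integer $q$ with $2k\le q\le s-2k$, and $x^0=0$.
> - Iteration:
>   1. Put $r^p=y-Ax^p$ and $u^p=x^p+\mathcal H_q\big((A^Tr^p)_{\Lambda(r^p)}\big)$.
>   2. Choose $w^p$ with $\mathbf e^Tw^p=k$ and $0\le w^p\le\mathbf e$ such that
>   $$\|y-A(w^p\otimes u^p)\|_2\le\|y-A\mathcal H_k(u^p)\|_2.$$
>   3. Choose $x^{p+1}$ supported on $\mathcal L_k(w^p\otimes u^p)$ such that
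>   $$\|y-Ax^{p+1}\|_2\le\|y-A\mathcal H_k(w^p\otimes u^p)\|_2.$$
> - Output: the last iterate.

Minimizing the left-hand sides in steps 2 and 3 gives the relaxed optimal thresholding and pursuit steps of [21, 28]. Our error bound holds for every admissible choice. The *basic version* takes $w^p$ to be the indicator of $\mathcal L_k(u^p)$, and $x^{p+1}=\mathcal H_k(u^p)$. Any further optimization involves at most $k+q$ columns.

## 3 Error Bound and Convergence Analysis

**Definition 1.** The restricted isometry constant $\delta_s(A)$ is the least $\delta'\ge0$ such that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta'\|x\|_2^2$ for all $s$-sparse $x$.

We use two known lemmas.

**Lemma 1** [9, 22]. *The following hold for any matrix $A$.*

(i) *If $|\Omega\cup\operatorname{supp}v|\le s$, then $\|((I-A^TA)v)_\Omega\|_2\le\delta_s\|v\|_2$. If $|\Omega|\le s$, then $\|(A^Tr)_\Omega\|_2\le\sqrt{1+\delta_s}\,\|r\|_2$.*

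(ii) *For every $v$, $\|Av\|_2\le\sqrt{1+\delta_k}\,(\|v\|_2+\|v\|_1/\sqrt k)$.*

(iii) *If $v$ is $q$-sparse and $\Omega=\operatorname{supp}v\cup\operatorname{supp}\mathcal H_q(z)$, then $\|\mathcal H_q(z)-v\|_2\le2\|(z-v)_\Omega\|_2$.*

**Lemma 2** (Krahmer and Ward [19]). *Let $\mathcal N\subset\mathbb R^D$ be a finite set of at least two unit vectors, and let $0<\epsilon<1$. Let $G$ be a randomly subsampled and signed Hadamard matrix as above, with at least $C\epsilon^{-2}\log|\mathcal N|\log^4D$ rows. With probability at least $0.99$, $|\|GZ\|_2-1|\le\epsilon$ for all $Z\in\mathcal N$.*

### 3.1 Main results for the matrix and the screening step

We first show that any $s$ signatures are nearly orthonormal. For independent columns, results of this type appear in [1, 8]. The proof below needs only $s$-wise independence, and uses the passage from flat vectors to general vectors from [3].

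**Lemma 3.** *Put $\Psi(x)=\sum_ix_i\Psi_i$. With probability at least $0.99$,*
$$\big|\|\Psi(x)\|_F^2-\|x\|_2^2\big|\le\tfrac\delta3\|x\|_2^2\qquad\text{for all $s$-sparse }x.$$

*Proof.* Write $\Psi_I=\sum_{i\in I}\Psi_i$. Fix disjoint sets $I,J$ with $1\le|J|\le|I|$ and $|I|+|J|\le s$. We claim that, for an absolute constant $C_1$,
$$|\langle\Psi_I,\Psi_J\rangle|\le C_1L|I|\,\|\Psi_J\|_F/b\tag{7}$$
except with probability $n^{-6|I|}$.

Condition on the signatures in $J$, and assume $\Psi_J\ne0$. The variables $Y_i=b\,\xi_i^T\Psi_J\zeta_i/\|\Psi_J\|_F$, $i\in I$, are independent. Each is a quadratic polynomial in random signs with second moment one. Hypercontractivity [24, Theorem 9.21] gives $\mathbb E|Y_i|^l\le l^l$ for all integers $l\ge1$, and hence $\mathbb E\exp(|Y_i|/(2e))\le2$. Markov's inequality now proves the claim.

There are at most $n^{2l}$ pairs $(I,J)$ with $|I|=l$, and $\sum_{l\ge1}n^{-4l}<0.01$. So with probability at least $0.99$, (7) holds for all pairs. Assume this event.

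Let $\Delta$ be the order-$s$ restricted isometry constant of $\Psi$, and put $\epsilon=C_1L\sqrt s/b$. By (7), all disjoint $I,J$ with $|I|+|J|\le s$ satisfy
$$|\langle\Psi_I,\Psi_J\rangle|\le\epsilon\sqrt{1+\Delta}\sqrt{|I||J|}.$$
A nonnegative $s$-sparse vector with sorted entries $x_1\ge\dots\ge x_s\ge x_{s+1}=0$ is a combination of indicators of its top $l$ positions, with coefficients $x_l-x_{l+1}$. Moreover,
$$\sum_{l\le s}(x_l-x_{l+1})\sqrt l\le\sum_{l\le s}\frac{x_l}{\sqrt l}\le\sqrt{1+\ln s}\,\|x\|_2.$$
Apply this to positive and negative parts. For disjointly supported $x',x''$ whose sum is $s$-sparse, we get
$$|\langle\Psi(x'),\Psi(x'')\rangle|\le2\epsilon(1+\ln s)\sqrt{1+\Delta}\,\|x'\|_2\|x''\|_2.$$
Let $T$ be a uniformly random subset of $[n]$. Since $\|\Psi_i\|_F=1$,
$$\|\Psi(x)\|_F^2-\|x\|_2^2=4\,\mathbb E_T\langle\Psi(x_T),\Psi(x-x_T)\rangle.$$
Also $\|x_T\|_2\|x-x_T\|_2\le\|x\|_2^2/2$. For $C_0\ge24C_1$ we conclude that
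$$\Delta\le4\epsilon(1+\ln s)\sqrt{1+\Delta}\le\tfrac\delta6(1+\Delta),$$
which gives $\Delta\le\delta/3$. $\square$

The *total rank* of a tuple $Z$ is $\sum_c\operatorname{rank}Z_c$. The next lemma follows the covering argument of [5]. The same property is used for low-rank demixing in [27].

**Lemma 4.** *With probability at least $0.99$,*
$$\big|\|GZ\|_2^2-\|Z\|_2^2\big|\le\tfrac\delta3\|Z\|_2^2\qquad\text{for all $Z$ of total rank at most }s.$$

*Proof.* Let $\mathcal R$ be the set of unit tuples of total rank at most $s$, and put $\epsilon=\delta/32$. There are at most $(N+1)^s$ patterns of block ranks. For each pattern, cover the unit vector of block norms to accuracy $\epsilon/2$, using at most $(6/\epsilon)^s$ points. Cover each normalized block of rank $l$ to accuracy $\epsilon/2$, using at most $(18/\epsilon)^{(2b+1)l}$ matrices of rank at most $l$ and unit Frobenius norm [5, Lemma 3.1].

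This gives an $\epsilon$-net $\mathcal N\subset\mathcal R$ with $\log|\mathcal N|=O(s(b+\log N))$. Assume the conclusion of Lemma 2 for $\mathcal N$.

Put $\kappa=\max_{Z\in\mathcal R}\|GZ\|_2$. Given $Z\in\mathcal R$, choose $Z'\in\mathcal N$ within distance $\epsilon$. Blockwise singular value decompositions split $Z-Z'$ into two orthogonal tuples of total rank at most $s$. Hence $\|G(Z-Z')\|_2\le\sqrt2\kappa\epsilon$.

It follows that $\kappa\le1+\epsilon+\sqrt2\kappa\epsilon$, so $\kappa\le2$. Therefore $|\|GZ\|_2-1|\le4\epsilon=\delta/8$ on $\mathcal R$. Squaring proves the lemma. $\square$

The last ingredient is list recovery, which has been used for sublinear decoding in [10, 15]. The argument is that of [12, 25]. We include it to fix the parameters and the cost.

**Lemma 5.** *Let $U_\omega\subseteq\mathbb F^t$ satisfy $|U_\omega|\le s$ for every $\omega$. Then fewer than $\theta^t$ indices $i$ satisfy $\pi_\omega(i)\in U_\omega$ for at least $W/2$ values of $\omega$. They can be found deterministically in time $\widetilde O(k^3)$.*

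*Proof.* Consider polynomials $Q(X,Y_0,\dots,Y_{t-1})$ of degree less than $W/4$ in $X$ and less than $\theta$ in each $Y_l$. They have $W\theta^t/4>Ws$ coefficients. So a nonzero such $Q$ vanishes at all points $(\omega,c)$ with $c\in U_\omega$. Since $E$ has no root in $\mathbb F$, we may divide out its powers and assume that $E$ does not divide $Q$.

For an index $i$ as in the statement, the polynomial $Q(X,P_{i,0}(X),\dots,P_{i,t-1}(X))$ has at least $W/2$ roots. By (4) its degree is less than $W/2$, so it is zero. Reducing modulo $E$ shows that $P_i$ is a root of
$$Q^*(Y)=Q(X,Y,Y^\theta,\dots,Y^{\theta^{t-1}})\in(\mathbb F[X]/E)[Y].$$
Distinct monomials in $Y_0,\dots,Y_{t-1}$ give distinct powers of $Y$. Thus $Q^*$ is nonzero and has degree less than $\theta^t$.

Gaussian elimination finds $Q$ in time $\widetilde O(k^3)$. The field has characteristic two, so Berlekamp's algorithm finds the roots of $Q^*$ deterministically within the same bound. Each root is then checked directly. $\square$

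**Theorem 1.** *With probability at least $0.98$, the matrix (5) has all of the following properties.*

(i) *$\delta_s(A)\le\delta$, and $\delta_s(A_\omega)\le\delta$ for every $\omega$.*

(ii) *For every $r\in\mathbb R^m$, Algorithm 1 takes time $\widetilde O(k^3)$, and $|\Lambda(r)|=\widetilde O(k)$.*

(iii) *If $r=Ah+\eta$ with $h$ a $2k$-sparse vector, then*
$$\|h-h_{\Lambda(r)}\|_2\le3\delta\|h\|_2+1.6\|\eta\|_2.\tag{8}$$

*Proof.* Assume the conclusions of Lemmas 3 and 4.

(i) Let $x$ be $s$-sparse. Applying Lemma 3 to each label shows that $\|\Phi_\omega x\|_2^2$ lies within a factor $1\pm\delta/3$ of $\|x\|_2^2$. The tuple $\Phi_\omega x$ has total rank at most $s$, so Lemma 4 gives $\delta_s(A_\omega)\le\delta$. Averaging over $\omega$ gives the claim for $A$.

(ii) Suppose that some $U_\omega$ contains $s$ labels. For each of these labels choose a rank-one $Z_c$ with $\|Z_c\|_F=1$ and $\langle Z_c,R_c^\omega\rangle=\|R_c^\omega\|$. Set all other blocks to zero. Lemma 4 gives the contradiction
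$$2\sqrt s\,\|r_\omega\|_2<\langle GZ,r_\omega\rangle\le\sqrt{(1+\delta)s}\,\|r_\omega\|_2.$$
Hence $|U_\omega|<s$, and Lemma 5 applies.

The fast Hadamard transform computes each $R^\omega$ in time $\widetilde O(D+\mu)=\widetilde O(k^{5/2})$. Deciding whether $\|R\|>\beta$ amounts to testing whether $\beta^2I-R^TR$ is positive semidefinite. Symmetric elimination does this in $O(b^3)$ operations. All tests together cost $O(WNb^3)=\widetilde O(k^3)$.

(iii) Let $T_\omega=\{i\in\operatorname{supp}h:\pi_\omega(i)\notin U_\omega\}$. By (6) and the choice of $s$,
$$\|(A_\omega^Tr_\omega)_{T_\omega}\|_2\le2\sqrt{2k/s}\,\|r_\omega\|_2\le\delta\big(\sqrt{1+\delta}\,\|h\|_2+\|\eta_\omega\|_2\big).$$
We also have $h=A_\omega^Tr_\omega+(I-A_\omega^TA_\omega)h-A_\omega^T\eta_\omega$. Lemma 1(i) therefore gives
$$\|h_{T_\omega}\|_2\le2.1\,\delta\|h\|_2+1.1\|\eta_\omega\|_2.$$
Every index in $\operatorname{supp}h\setminus\Lambda(r)$ belongs to more than half of the sets $T_\omega$. Thus
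$$\|h-h_{\Lambda(r)}\|_2\le\Big(\frac2W\sum_\omega\|h_{T_\omega}\|_2^2\Big)^{1/2}\le\sqrt2\,\big(2.1\,\delta\|h\|_2+1.1\|\eta\|_2\big),$$
which implies (8). $\square$

### 3.2 Main result for SPGROTP

Screening need not return the exact top $q$ gradient entries for an arbitrary residual. The bound (8) is nevertheless enough for an error estimate of the form proved in [21].

**Theorem 2.** *Let the matrix (5) have the properties in Theorem 1. Let $y\in\mathbb R^m$ be arbitrary, and let $x^*$ be any $k$-sparse vector, for instance a global solution of (1). Put $\eta=y-Ax^*$. Then the iterates of SPGROTP satisfy*
$$\|x^p-x^*\|_2\le4^{-p}\|x^*\|_2+31\|\eta\|_2.$$
*An iteration of the basic version takes time $\widetilde O(k^3)$.*

*Proof.* Put $h=x^*-x^p$ and $\Lambda=\Lambda(r^p)$, so that $r^p=Ah+\eta$. Let $d=u^p-x^p$ and $\Omega=\operatorname{supp}d\cup\operatorname{supp}h_\Lambda$. Then $\Omega\subseteq\Lambda$ and $|\Omega\cup\operatorname{supp}h|\le q+2k\le s$. Since $h_\Lambda$ is $q$-sparse, Lemma 1 gives
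$$\|d-h_\Lambda\|_2\le2\|(A^Tr^p-h)_\Omega\|_2\le2\delta\|h\|_2+2.02\|\eta\|_2.$$
Adding (8), we obtain
$$\|u^p-x^*\|_2=\|d-h\|_2\le5\delta\|h\|_2+4\|\eta\|_2.\tag{9}$$

Next suppose that $v-x^*$ and $v'-x^*$ are $s$-sparse and that $\|y-Av'\|_2\le\|y-Av\|_2$. Then $\|A(v'-x^*)\|_2\le\|A(v-x^*)\|_2+2\|\eta\|_2$. By the RIP,
$$\|v'-x^*\|_2\le1.02\|v-x^*\|_2+2.02\|\eta\|_2.\tag{10}$$
Each vector in steps 2 and 3 differs from $x^*$ in at most $q+2k$ entries. Applying Lemma 1(iii) and (10) alternately gives
$$\begin{aligned}
\|\mathcal H_k(u^p)-x^*\|_2&\le2\|u^p-x^*\|_2,\\
\|w^p\otimes u^p-x^*\|_2&\le2.04\|u^p-x^*\|_2+2.02\|\eta\|_2,\\
\|\mathcal H_k(w^p\otimes u^p)-x^*\|_2&\le4.08\|u^p-x^*\|_2+4.04\|\eta\|_2,\\
\|x^{p+1}-x^*\|_2&\le4.2\|u^p-x^*\|_2+6.2\|\eta\|_2.
\end{aligned}$$
Together with (9), this yields
$$\|x^{p+1}-x^*\|_2\le21\delta\|x^p-x^*\|_2+23\|\eta\|_2.$$
Since $21\delta<1/4$, the error bound follows by induction.

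For the running time, note that one signature is generated in time $\widetilde O(sb)=\widetilde O(k^{3/2})$, and that $\widetilde O(k)$ signatures are needed. By (5), computing $Ax^p$ costs $\widetilde O(kb^2+D)=\widetilde O(k^{5/2})$. Screening costs $\widetilde O(k^3)$. Each gradient entry on $\Lambda$ is the average over $\omega$ of $\xi_i^TR^\omega_{\pi_\omega(i)}\zeta_i$, and costs $O(Wb^2)=\widetilde O(k)$. The thresholding steps sort $\widetilde O(k)$ numbers. $\square$

#### 3.2.1 Application to sparse signal recovery

Put $\sigma_k(x)_1=\|x-\mathcal H_k(x)\|_1$.

**Corollary 1.** *Let $2k\le n$, and use the construction and SPGROTP with $2k$ in place of $k$. With probability at least $0.98$ over $A$, the following holds simultaneously for all $x\in\mathbb R^n$ and $\nu\in\mathbb R^m$. On input $y=Ax+\nu$,*
$$\|x^p-x\|_2\le4^{-p}\|x\|_2+57\,\frac{\sigma_k(x)_1}{\sqrt k}+31\|\nu\|_2.$$

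*Proof.* Take $x^*=\mathcal H_{2k}(x)$ and $z=x-x^*$. Then $\|z\|_1\le\sigma_k(x)_1$ and $\|z\|_\infty\le\sigma_k(x)_1/k$, so $\|z\|_2\le\sigma_k(x)_1/\sqrt k$. Lemma 1(ii) at order $2k$ gives $\|Az\|_2\le1.72\,\sigma_k(x)_1/\sqrt k$. Apply Theorem 2 with $\eta=Az+\nu$, and add $\|z\|_2$. $\square$

For $k$-sparse $x$ we have $\|Ax\|_2\le\sqrt{1+\delta}\,\|x\|_2$. So (3) holds with $\tau=32$, up to the additive term $4^{-p}$.

## 4 Lower Bounds

In this section $A\in\mathbb R^{m\times n}$ is **any** matrix with $\delta_k(A)\le1/2$. Any other fixed bound below one changes only the constants. The columns of $A$ are denoted by $a_i$, and $g$ is a standard Gaussian vector in $\mathbb R^m$. We use only the following consequences of the RIP:
$$\tfrac12\le\|a_i\|_2^2\le\tfrac32,\qquad\sum_{i\in T}(a_i^Tv)^2\le\tfrac32\|v\|_2^2\quad\text{for }|T|\le k.\tag{11}$$

### 4.1 Safe screening tests

In the spirit of joint screening [13], call $\varphi$ a *safe test* for $I\subseteq[n]$ if $|a_i^Tr|\le\varphi(r)$ for all $i\in I$ and all $r$. We consider two classes.

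- The test is *Euclidean of size $M$* if $\varphi(r)=\max_{l\le M}\|B_lr\|_2$ for matrices $B_l$ with any number of rows.
- The test is *spectral of size $M$* if $\varphi(r)=\|H(r)\|$ for a linear map $H:\mathbb R^m\to\mathbb R^{M\times M}$.

The first class includes inner products and bucket energies. The test (6) is spectral of size $b$ for the RIP matrix $A_\omega$.

For a unit signal with $k$ equal entries, the relevant gradient entries have size about $1/\sqrt k$. So a test can discard $I$ only when its value is of at most that order.

**Theorem 3.** *Let $\varphi$ be a fixed safe test of size $M$ for a set $I$ with $|I|\ge4kM$. Let $r=r_0+\sigma g/\sqrt m$, where $r_0\in\mathbb R^m$ and $\sigma>0$ are fixed. There is an absolute constant $C$ such that, for every $\beta>0$,*
$$\mathbb P\Big(\varphi(r)\le\frac\beta{\sqrt k}\Big)\le\frac{C\beta}{\sigma}\sqrt{\frac m{k^\alpha}},$$
*where $\alpha=2$ for Euclidean tests and $\alpha=3/2$ for spectral tests.*

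*Proof.* We first bound $\mathbb E\varphi(g)^2$ from below.

*Euclidean tests.* For $i\in I$ we have $\varphi(a_i)\ge\|a_i\|_2^2\ge1/2$. By the pigeonhole principle, there are an index $l$ and a set $T$ of $k$ columns with $\|B_la_i\|_2\ge1/2$ for all $i\in T$. Applying (11) to the rows of $B_l$ gives
$$\frac k4\le\sum_{i\in T}\|B_la_i\|_2^2\le\frac32\|B_l\|_F^2\le\frac32\,\mathbb E\varphi(g)^2.$$
Hence $\mathbb E\varphi(g)^2\ge k/6$.

*Spectral tests.* We adapt the argument of König and Terhal [18] on randomness extractors with quantum side information. Write
$$\begin{pmatrix}0&H(r)\\H(r)^T&0\end{pmatrix}=\sum_{l=1}^mr_lH_l.$$
The largest eigenvalue of this matrix equals its norm, which is $\varphi(r)$. So $\varphi$ is the support function of the compact convex set
$$\big\{(\operatorname{tr}\rho H_l)_{l\le m}:\ \rho\succeq0,\ \operatorname{tr}\rho=1\big\}.$$
Since the test is safe, this set contains $a_i$ for every $i\in I$. Choose $\rho_i\succeq0$ of trace one with $(a_i)_l=\operatorname{tr}(\rho_iH_l)$ for all $l$. Put
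$$\rho=\frac1{|I|}\sum_{i\in I}\rho_i,\qquad F_i=\frac1{|I|}\rho^{-1/2}\rho_i\rho^{-1/2},$$
where inverses are taken on the range of $\rho$. The matrices $F_i\succeq0$ sum to a projection of rank at most $2M$. Hence the set $J=\{i\in I:\operatorname{tr}F_i\le1/k\}$ has at least $|I|-2kM\ge|I|/2$ elements.

Define $Y_l=\sum_{i\in J}(a_i)_lF_i$ and $Y(v)=\sum_lv_lY_l$. For a unit vector $\psi$, the numbers $\psi^TF_i\psi$, $i\in J$, lie in $[0,1/k]$ and have sum at most one. So $|\psi^TY(v)\psi|$ is at most the mean of the $k$ largest values of $|a_i^Tv|$. By (11),
$$\|Y(v)\|\le\sqrt{3/(2k)}\,\|v\|_2.\tag{12}$$

On symmetric matrices, the bilinear form $\langle U,V\rangle_\rho=\operatorname{tr}(\rho^{1/2}U\rho^{1/2}V)$ is positive semidefinite. Using $\rho^{1/2}F_i\rho^{1/2}=\rho_i/|I|$ together with (11) and (12), we find
$$\begin{aligned}
\sum_l\langle Y_l,H_l\rangle_\rho&=\frac1{|I|}\sum_{i\in J}\|a_i\|_2^2\ge\frac14,\\
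\sum_l\langle Y_l,Y_l\rangle_\rho&=\frac1{|I|}\sum_{i\in J}\operatorname{tr}\big(\rho_iY(a_i)\big)\le\frac3{2\sqrt k}.
\end{aligned}$$
The inequality $\operatorname{tr}(B^2)\le\|B\|_F^2$, applied to $B=\rho^{1/2}H_l$, gives
$$\sum_l\langle H_l,H_l\rangle_\rho\le\sum_l\operatorname{tr}(\rho H_l^2)=\mathbb E\operatorname{tr}\Big(\rho\big(\textstyle\sum_lg_lH_l\big)^2\Big)\le\mathbb E\varphi(g)^2.$$
The Cauchy–Schwarz inequality now yields $\mathbb E\varphi(g)^2\ge\sqrt k/24$.

*Conclusion.* In both cases $\mathbb E\varphi(g)^2\ge k^{\alpha-1}/24$. Since $\varphi^2$ is even and convex and $g$ is symmetric,
$$\mathbb E\varphi(r)^2\ge\frac{\sigma^2k^{\alpha-1}}{24m}.$$
For an affine map $F$ into a normed space, the Carbery–Wright inequality [7, Theorem 8] states that
$$\mathbb P(\|F(g)\|\le\epsilon)\le C'\epsilon\,\big(\mathbb E\|F(g)\|^2\big)^{-1/2}.$$
Applying it to $\varphi(r)$ with $\epsilon=\beta/\sqrt k$ proves the theorem. $\square$

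The noise in Theorem 3 has norm about $\sigma$. Fix $\sigma$ and $\beta$, and suppose that the columns are partitioned into groups whose spectral tests have total size at most $n/(8k)$. The groups with $|I|<4kM$ contain fewer than $n/2$ columns. Hence, if $m=o(k^{3/2})$, at least $(1/2-o(1))n$ columns survive screening in expectation. In this sense the number of rows of the blocks $A_\omega$ is optimal up to logarithmic factors.

### 4.2 Arbitrary decoders

The same exponent appears without any assumption on how the decoder works.

**Theorem 4.** *Let $k\ge2$. Suppose that a decoder, given $Ax+\nu$, returns $\hat x$ with*
$$\|\hat x-x\|_2\le\tau\|\nu\|_2+\tfrac1{10}\|x\|_2$$
*for all $k$-sparse $x$ and all $\nu$. Put $\lambda^2=\max\{40\tau^2m/k,\ 48\ln(20n)\}$. Let $z=\lambda a_i+g$, where $i$ is uniform in $[n]$ and independent of $g$.*

(i) *There is a test that distinguishes $z$ from $g$ with both error probabilities at most $0.15$. It calls the decoder once. Apart from that call, it uses only $k-1$ random columns and the columns in the support of the decoder's output.*

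(ii) *If $\lambda^2\le\sqrt k/2$, then every polynomial $f$ of degree $d\le\ln(n/k)/\ln k$ satisfies*
$$|\mathbb Ef(z)-\mathbb Ef(g)|^2\le\Big(\frac{3\lambda^2}{\sqrt k}+2\sqrt{\frac kn}\Big)\operatorname{Var}f(g).$$

*Proof.* (i) Given an observation $v$, draw independent uniform indices $i_2,\dots,i_k$, and decode $v/\lambda+\sum_{l\ge2}a_{i_l}$. Accept if $a_j^Tv\ge\lambda/4$ for some $j\in\operatorname{supp}\hat x$. If $v=g$, then by (11) the acceptance probability is at most $ne^{-\lambda^2/48}\le0.05$.

If $v=z$, put $i_1=i$. The decoder's input is $Ax+g/\lambda$, where $x_j$ counts the occurrences of $j$ among $i_1,\dots,i_k$. Since $\mathbb E\|x\|_2^2\le2k$,
$$\mathbb E\|\hat x-x\|_2^2\le\frac{2\tau^2m}{\lambda^2}+\frac{4k}{100}\le\frac k{10}.$$
The number of $l$ with $i_l\notin\operatorname{supp}\hat x$ is at most $\|\hat x-x\|_2^2$. The input is symmetric in $i_1,\dots,i_k$, so $\mathbb P(i\notin\operatorname{supp}\hat x)\le0.1$. Finally, $a_i^Tz<\lambda/4$ has probability at most $e^{-\lambda^2/48}\le0.05$.

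(ii) The formula for the low-degree likelihood ratio in the additive Gaussian model [20, Theorem 2.6] gives
$$|\mathbb Ef(z)-\mathbb Ef(g)|^2\le\operatorname{Var}f(g)\sum_{l=1}^d\frac{\lambda^{2l}}{l!}\,\mathbb E(a_i^Ta_{i'})^l,$$
where $i'$ is an independent copy of $i$. By (11), all these inner products have magnitude at most $3/2$. For each $i$, fewer than $k$ of them exceed $3/(2\sqrt k)$ in magnitude. So the sum is at most
$$e^{3\lambda^2/(2\sqrt k)}-1+\frac{2k}n(2\lambda^2)^d.$$
The first two terms contribute at most $3\lambda^2/\sqrt k$. For the last term, use $(2\lambda^2)^d\le k^{d/2}\le\sqrt{n/k}$. $\square$

For example, let $n=\lceil\exp(\ln^Ck)\rceil$ with a fixed $C>2$, and suppose that $\tau^2m\le k^{3/2-\gamma}$ with a fixed $\gamma>0$. If the decoder and the columns were computable in time $\mathrm{poly}(k,\log n)$, we would have a polynomial-time test for a problem on which all polynomials of degree about $\ln^{C-1}k$ have vanishing advantage.

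Failure of low-degree polynomials is a standard form of evidence for computational hardness [20]. It is not a proof of hardness, and exceptions are known in other models [14].

## 5 Conclusions

We have constructed RIP matrices with $\widetilde O(k^{3/2})$ rows on which screened partial gradient thresholding takes $\widetilde O(k^3)$ operations per iteration and keeps a uniform error bound with absolute constants. The exponent $3/2$ is optimal for fixed spectral screening tests, and it coincides with a low-degree barrier that applies to every RIP matrix.

The construction is asymptotic, and its constants and logarithmic factors are too large for practical use. We have not proved that every fast decoder needs $k^{3/2}$ rows. It also remains to decide whether, on an RIP matrix with $k^{2-\gamma}\,\mathrm{polylog}(n)$ rows, all large gradient entries of an arbitrary residual can be found in time $\mathrm{poly}(k,\log n)$.

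## References

1. Adamczak, R., Litvak, A., Pajor, A., Tomczak-Jaegermann, N.: Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. Constr. Approx. 34 (2011)
2. Blumensath, T., Davies, M.: Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. 27 (2009)
3. Bourgain, J., Dilworth, S., Ford, K., Konyagin, S., Kutzarova, D.: Explicit constructions of RIP matrices and related problems. Duke Math. J. 159 (2011)
4. Calderbank, R., Howard, S., Jafarpour, S.: Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property. IEEE J. Sel. Top. Signal Process. 4 (2010)
5. Candès, E., Plan, Y.: Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inform. Theory 57 (2011)
6. Candès, E., Romberg, J., Tao, T.: Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math. 59 (2006)
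7. Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8 (2001)
8. Fengler, A., Jung, P.: On the restricted isometry property of centered self Khatri–Rao products. arXiv:1905.09245 (2019)
9. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013)
10. Gilbert, A., Li, Y., Porat, E., Strauss, M.: For-all sparse recovery in near-optimal time. ACM Trans. Algorithms 13 (2017)
11. Gilbert, A., Strauss, M., Tropp, J., Vershynin, R.: One sketch for all: fast algorithms for compressed sensing. STOC (2007)
12. Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM 56 (2009)
13. Herzet, C., Dorffer, C., Drémeau, A.: Gather and conquer: region-based strategies to accelerate safe screening tests. IEEE Trans. Signal Process. 67 (2019)
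14. Holmgren, J., Wein, A.: Counterexamples to the low-degree conjecture. ITCS (2021)
15. Indyk, P., Ngo, H., Rudra, A.: Efficiently decodable non-adaptive group testing. SODA (2010)
16. Iwen, M.: Compressed sensing with sparse binary matrices: instance optimal error guarantees in near-optimal time. J. Complexity 30 (2014)
17. Jain, P., Tewari, A., Dhillon, I.: Orthogonal matching pursuit with replacement. NIPS (2011)
18. König, R., Terhal, B.: The bounded-storage model in the presence of a quantum adversary. IEEE Trans. Inform. Theory 54 (2008)
19. Krahmer, F., Ward, R.: New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. SIAM J. Math. Anal. 43 (2011)
20. Kunisky, D., Wein, A., Bandeira, A.: Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636 (2019)
21. Meng, N., Zhao, Y.-B., Kočvara, M.: Partial gradient optimal thresholding algorithms for a class of sparse optimization problems. arXiv:2107.04319 (2021)
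22. Needell, D., Tropp, J.: CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal. 26 (2009)
23. Nelson, J., Nguyễn, H.: Sparsity lower bounds for dimensionality reducing maps. STOC (2013)
24. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
25. Parvaresh, F., Vardy, A.: Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS (2005)
26. Porat, E., Strauss, M.: Sublinear time, measurement-optimal, sparse recovery for all. SODA (2012)
27. Strohmer, T., Wei, K.: Painless breakups: efficient demixing of low rank matrices. J. Fourier Anal. Appl. 25 (2019)
28. Zhao, Y.-B.: Optimal $k$-thresholding algorithms for sparse optimization problems. SIAM J. Optim. 30 (2020)
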